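# Stochastic Linear Optimization with a Perturbed Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret of stochastic linear optimization over a worst-case polytope when the hidden vector is perturbed by Gaussian noise of size $\sigma$. For polytopes with $N$ vertices and inradius $r$, and for long enough horizons $T$, it is $\widetilde\Theta(NT^{1/4}/(r\sigma))+\Theta(C)$, where $C$ is the amount of adversarial corruption. Neither term depends on the dimension. The algorithm knows neither $\sigma$ nor $C$. Vertices cannot be replaced by facets: a polytope with $O(\log T)$ facets still forces regret $\Omega(\sqrt T)$.

## 1 Introduction

In stochastic linear optimization, a player repeatedly picks a point of a polytope $D\subseteq\mathbb R^d$ and observes a noisy value of an unknown linear reward $\langle x,\theta\rangle$. Two kinds of guarantee are standard (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Regret of order $\sqrt T$ is always achievable. Regret of order $\mathrm{polylog}(T)/\Delta$ is achievable when the best vertex beats the second best by $\Delta$.

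Li, Lou and Shan (2019) give a bound of the second kind that tolerates adversarial corruption. They need a unique best vertex, and a footnote justifies this by randomly perturbing the decision set. Such a perturbation does a great deal. If each of $N$ vertices receives independent $\mathcal N(0,\sigma^2I)$ noise and $\|\theta\|=1$, then $\Pr[\Delta\le t]\le N^2t/\sigma$, so the $1/\Delta$ bounds are polylogarithmic on average.

However, the decision set is usually known exactly, and it is $\theta$ that comes from nature. We therefore ask: *what is the regret when the polytope is arbitrary and only the hidden vector is perturbed?* The best vertex is again unique with probability 1.

The answer is neither of the two standard rates. Let $D$ have $N$ vertices and lie between the balls of radii $r$ and $1$. We give an algorithm with expected regret
$$
\widetilde O\left(\frac{NT^{1/4}}{r\sigma}+\frac{d^2N}{r^2\sigma^2}+N^2\right)+O(C)
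$$
(Theorem 5.3), and we show that the first and last terms are optimal up to the logarithmic factors (Theorem 6.2).

The exponent has a short explanation. If $\theta$ is at distance $\rho$ from a tie, the player can resolve the tie with about $\rho^{-2}$ pulls of bad but informative actions, or fall back on the rate $\sqrt T$. The two costs meet at $\rho=T^{-1/4}$, and a tie is that close with probability of order $T^{-1/4}$. The dimension drops out because near-ties in two independent directions are rare enough to cost only logarithmic factors.

We also show that the improvement disappears if one counts facets instead of vertices. A thickened Klee–Minty cube with $O(\log T)$ facets and $r,\sigma\ge1/\mathrm{polylog}(T)$ forces regret $\Omega(\sqrt T)$ (Theorem 6.4).

### 1.1 Related works

The corruption model is due to Lykouris et al. (2018). For linear rewards, Lee et al. (2021) obtain gap-dependent regret that is additive in $C$. Liu et al. (2024) obtain the minimax rate $\widetilde\Theta(d\sqrt T+\sqrt d\,C)$ for known $C$. We avoid their factor $\sqrt d$ because we allow terms polynomial in $N$.

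For a fixed finite set of arms and a regular prior, Bayesian regret is polylogarithmic (Lai, 1987; Rusmevichientong and Tsitsiklis, 2010; Atsidakou et al., 2023). These bounds average the inverse gap and are not uniform over polytopes. If the two best vertices are at distance $T^{-1/2}$, then $\Delta=O(T^{-1/2})$ whatever the perturbation. So averaging $\min\{1/\Delta,\sqrt T\}$ gives only $\sqrt T$, even for polygons with boundedly many vertices.

The value of bad but informative actions was identified by Lattimore and Szepesvári (2017). The closest frequentist bounds are those of Lee et al. (2021), which keep an additive $1/\Delta$ term, and Zhao and Tan (2026), which keep an instance-dependent remainder. The sharpness modulus of Zhao and Tan is, up to the choice of norm, the distance $\rho$ above.

Smoothed analysis originates with Spielman and Teng (2004). Kannan et al. (2018) apply it to bandits with freshly perturbed contexts. Beier and Vöcking (2006) and Friedlander (2026) perturb objectives over 0/1 polytopes, which have no short edges.

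We borrow several techniques. Doubling epochs that use only the previous estimate come from Gupta et al. (2019), and exploration on an orthogonal basis inside $D$ comes from Li et al. (2019). Our allocation program is a variant of those of Wagenmaker et al. (2021) and Lee et al. (2021), with an added $\ell_1$ constraint. The rotation argument in Lemma 5.2 follows Kane (2011). Exponentially large shadows of the Klee–Minty (1972) cube are exhibited by Gärtner et al. (2013).

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$, $d\ge2$. The decision set is a polytope $D$ with vertex set $P$, $|P|=N$, such that
$$r\mathbb B\subseteq D\subseteq\mathbb B .$$
The Löwner–John normalization corresponds to $r=1/d$. The hidden vector is drawn once:
$$\theta=\bar\theta+\sigma g,\qquad g\sim\mathcal N(0,I),\qquad\|\bar\theta\|\le1,\qquad0<\sigma\le\frac1{100\sqrt d}.$$

At each step $t\le T$, an adversary who knows $\theta$ and the past chooses $c_t:D\to[-1,1]$. The player then draws $x_t\in D$ and observes
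$$o_t=\langle x_t,\theta\rangle+\eta_t+c_t(x_t).$$
Given the past and $x_t$, the noise $\eta_t$ is centered and 1-sub-Gaussian. The total corruption is $C=\sum_t\max_x|c_t(x)|$.

The gap function is $\Delta_\theta(x)=\max_{y\in D}\langle y-x,\theta\rangle$, and the regret is $\mathcal R=\sum_t\Delta_\theta(x_t)$. Expectations include the draw of $\theta$. We write $x^*$ for the almost surely unique best vertex. The notation $O(\cdot)$ hides absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log(NT)$.

The following quantity is the price of learning all reward differences to a prescribed accuracy.

**Definition 2.1.** Let $w:P\to(0,\infty)$. A vector $\tau\in[1,\infty)^P$ is a *plan* for $w$ if for all $x,y\in P$ there is $\alpha^{xy}\in\mathbb R^P$ with
$$
\sum_s\alpha^{xy}_s\,s=x-y,\qquad\sum_s|\alpha^{xy}_s|\le6,\qquad\sum_s\frac{(\alpha^{xy}_s)^2}{\tau_s}\le\big(w(x)+w(y)\big)^2 .
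$$
Its *cost* is $\sum_s\tau_sw(s)$, and $\Psi(w)$ denotes the minimum cost.

The third condition will control noise, and the second will control corruption. The choice $\tau_s=1+w(s)^{-2}$ is always a plan, so
$$\Psi(w)\le\sum_s\big(w(s)+1/w(s)\big).\tag{1}$$
If $a\ge1$ and $w/a\le w'\le bw$, then multiplying a plan for $w$ by $a^2$ gives a plan for $w'$. Hence
$$\Psi(w')\le a^2b\,\Psi(w).\tag{2}$$

## 3 The planned exploration algorithm

Set $H=2+\sqrt{\log T}$ and $\zeta=\lceil c_0H^2\log(NT)\rceil$, where $c_0$ is a large absolute constant. Let $n_m=2^{m+1}N\zeta$.

**Algorithm 1.** Start with $\hat\theta_0=0$, and write $\hat\Delta_m=\Delta_{\hat\theta_m}$. In epoch $m=1,2,\dots$, until time $T$ is reached, do the following.

1. Let $\varepsilon_m$ be the smallest $\varepsilon\in\{2H,H,H/2,\dots\}\cap[1/T,\infty)$ with $\zeta\,\Psi(\hat\Delta_{m-1}+\varepsilon)\le n_m\varepsilon$. Put $w_m=\hat\Delta_{m-1}+\varepsilon_m$, and take a cheapest plan $\tau$ for $w_m$, with its coefficients $\alpha^{xy}$.
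2. Give each vertex $s$ probability $\zeta\tau_s/n_m$, and add the remaining probability to a best vertex for $\hat\theta_{m-1}$. Play $n_m$ independent draws from this distribution $p_m$.
3. Compute $\hat o_s=\frac1{n_mp_m(s)}\sum_t\mathbf 1[x_t=s]\,o_t$, summing over this epoch only.
4. Choose $\hat\theta_m\in H\mathbb B$ and $a\ge0$, with $a$ as small as possible, such that for all $x,y\in P$,
$$\Big|\langle x-y,\hat\theta_m\rangle-\sum_s\alpha_s^{xy}\hat o_s\Big|\le a+\frac{w_m(x)+w_m(y)}{100}.$$

Step 1 is well defined: at $\varepsilon=2H$, inequality (1) gives $\zeta\Psi\le5NH\zeta\le n_m\varepsilon$. Step 2 is well defined because $\zeta\sum_s\tau_s\le\zeta\Psi(w_m)/\varepsilon_m\le n_m$. The choice of $\varepsilon_m$ also gives
$$\mathbf E_{s\sim p_m}\hat\Delta_{m-1}(s)\le\varepsilon_m.\tag{3}$$
There are $M=O(\log T)$ epochs. We write $C_m$ for the corruption in epoch $m$.

## 4 Parameter estimation

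Throughout this section, $\theta$ is fixed and $\|\theta\|\le H$.

### 4.1 Error of estimated differences

**Lemma 4.1.** With probability at least $1-T^{-2}$, for all completed epochs $m$ and all $x,y\in P$,
$$|\langle x-y,\hat\theta_m-\theta\rangle|\le\frac{12C_m}{n_m}+\frac{w_m(x)+w_m(y)}{50}.$$

*Proof.* Fix $m,x,y$, and write $\alpha=\alpha^{xy}$ and $W=w_m(x)+w_m(y)$. Then
$$\sum_s\alpha_s\hat o_s=\sum_t\xi_to_t,\qquad\xi_t=\frac{\alpha_{x_t}}{n_mp_m(x_t)}.$$
The function $c_t$ is fixed before $x_t$ is drawn. So the conditional mean of $\xi_to_t$ is $n_m^{-1}\sum_s\alpha_s(\langle s,\theta\rangle+c_t(s))$. These means sum to $\langle x-y,\theta\rangle$, up to an error of at most $6C_m/n_m$.

We have $n_mp_m(s)\ge\zeta\tau_s$ and $|\alpha_s|\le W\sqrt{\tau_s}\le W\tau_s$. Hence $|\xi_t|\le W/\zeta$ and $\mathbf E\xi_t^2\le W^2/(n_m\zeta)$. Given the past and $x_t$, the $k$-th absolute moment of $o_t$ is at most $k!\,O(H)^k$.

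By Lemma A.1, with probability at least $1-2e^{-\Lambda}$, the sum differs from the sum of its conditional means by $O\big(HW(\sqrt{\Lambda/\zeta}+\Lambda/\zeta)\big)$. For $\Lambda=\log(2N^2T^3)$ and large $c_0$, this is at most $W/100$.

After a union bound, the pair $(\theta,\,6C_m/n_m)$ is feasible in Step 4 of every epoch. The chosen value of $a$ is therefore at most $6C_m/n_m$, and the triangle inequality finishes the proof. ∎

Let $\mathcal E$ be the event of Lemma 4.1.

### 4.2 Bounds for the estimated gaps

Define $\beta_0=2H$ and
$$\beta_m=\frac{24C_m}{n_m}+\frac{\beta_{m-1}+\varepsilon_m}{12}.\tag{4}$$

**Lemma 4.2.** On $\mathcal E$, the inequalities $\hat\Delta_m\le2\Delta_\theta+\beta_m$ and $\Delta_\theta\le2\hat\Delta_m+\beta_m$ hold on $P$ for $m=0$ and for all completed epochs.

*Proof.* The case $m=0$ holds because $\Delta_\theta\le2H$. By induction, $w_m\le2\Delta_\theta+\beta_{m-1}+\varepsilon_m$. Lemma 4.1 then gives
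$$|\langle x-y,\hat\theta_m-\theta\rangle|\le\frac{\beta_m}2+\frac{\Delta_\theta(x)+\Delta_\theta(y)}{25}.$$
Since $\langle y-x,\theta\rangle=\Delta_\theta(x)-\Delta_\theta(y)$, every $y\in P$ satisfies $\langle y-x,\hat\theta_m\rangle\le2\Delta_\theta(x)+\beta_m$. This is the first inequality. Taking $y=x^*$ gives $\hat\Delta_m(x)\ge\frac{24}{25}\Delta_\theta(x)-\beta_m/2$, which implies the second. ∎

**Lemma 4.3.** Suppose that $\mathcal E$ holds, $\varepsilon^*\ge1/T$, and $8\zeta\Psi(\Delta_\theta+\varepsilon^*)\le n_m\varepsilon^*$. Then $\varepsilon_m\le2\max\{\varepsilon^*,\beta_{m-1}\}$.

*Proof.* For $\varepsilon\ge\max\{\varepsilon^*,\beta_{m-1}\}$, Lemma 4.2 gives
$$\tfrac12(\Delta_\theta+\varepsilon^*)\le\hat\Delta_{m-1}+\varepsilon\le\frac{2\varepsilon}{\varepsilon^*}(\Delta_\theta+\varepsilon^*).$$
By (2), every such $\varepsilon$ passes the test in Step 1. The claim follows because the grid is dyadic and $\varepsilon_m\le2H$. ∎

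## 5 Regret estimation

For $x\in P\setminus\{x^*\}$, let $z_x=(x-x^*)/\Delta_\theta(x)$. Let $v$ be the unit vector in the direction of a longest $z_x$, and set
$$A_1=\max_x\|z_x\|,\qquad A_2=\max_x\operatorname{dist}(z_x,\mathbb Rv).$$
Thus $1/A_1$ is the distance from $\theta$ to the nearest tie, and $A_2$ measures near-ties in the remaining directions. Both are positive because $D$ is full-dimensional.

### 5.1 Cost of a plan

In the next bound, the dimension multiplies only $A_2$.

**Lemma 5.1.** There is an absolute constant $c_1\ge1$ such that, for $\|\theta\|\le H$ and $0<\varepsilon\le2H$,
$$\Psi(\Delta_\theta+\varepsilon)\le c_1H\left(\min\Big\{\frac1\varepsilon,\frac{A_1^2}{r^2}\Big\}+\frac{dA_2^2}{r^2}+N^2\right).$$

*Proof.* The function $w=\Delta_\theta+\varepsilon$ is affine on $D$ and at most $4H$. We build a list of points of $D$ with masses $\tau$, allowing repetitions. For each $x\in P$, we express $x-x^*$ as a linear combination of listed points with
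$$\sum|\alpha|\le3,\qquad\sum\alpha^2/\tau\le17\,w(x)^2.\tag{5}$$

Such a list yields a plan. Write each listed point as a convex combination of vertices, split its mass and coefficient in those proportions, and merge equal vertices. This preserves the cost and, by Cauchy–Schwarz, preserves (5). Then subtract the representations of $x-x^*$ and $y-x^*$, multiply the masses by 17, and add 1 to each. The cost is multiplied by 17 and then increased by at most $4HN$.

Let $u_0=r/(3\sqrt d\,A_2)$. Let $u_1$ be either $\varepsilon$ or $\max\{\varepsilon,r/A_1\}$. The list has four groups.

*Direct pulls.* For each vertex $x$ with $w(x)\ge u_0$, list $x$ and $x^*$, each with mass $w(x)^{-2}$. This gives (5) for these vertices. The cost is at most $2N/u_0\le3N^2+3dA_2^2/r^2$. From now on, $w(x)<u_0$.

*Orthogonal basis.* List $re_1,\dots,re_d$, each with mass $A_2^2/r^2$. The cost is at most $4HdA_2^2/r^2$. Any vector $q$ with $\|q\|\le3A_2w(x)$ has coefficients $q_j/r$ in this basis, and they satisfy $\sum|\alpha|\le1$ and $\sum\alpha^2/\tau\le9w(x)^2$.

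*One vertex per scale.* For each $j\ge1$ with $2^{j-1}u_1\le4H$, let $y_j$ maximize $|\langle y-x^*,v\rangle|$ over vertices with $w(y)\le2^ju_1$. List $y_j$ and $x^*$, each with mass $(2^ju_1)^{-2}$. The total cost is at most $2/u_1$. If $2^{j-1}u_1\le w(x)<2^ju_1$, then
$$x-x^*=b(y_j-x^*)+q,\qquad|b|\le1,\quad q\perp v.$$
By the definition of $A_2$, we have $\|q\|\le A_2(w(x)+w(y_j))\le3A_2w(x)$. The first summand contributes at most $2$ and $8w(x)^2$ to the two sums in (5). So (5) holds.

*One informative direction.* Vertices with $w(x)<u_1$ exist only if $u_1=r/A_1>\varepsilon$. In that case list $rv$ with mass $A_1^2/r^2$, at cost at most $4HA_1^2/r^2$. Write $x-x^*=b\,rv+q$ with $q\perp v$. Then $|b|\le A_1w(x)/r\le1$ and $\|q\|\le A_2w(x)$, so (5) holds again.

With the first choice of $u_1$, the last two groups cost at most $2/\varepsilon$. With the second, they cost at most $2A_1/r+4HA_1^2/r^2\le1+5HA_1^2/r^2$. Take the cheaper choice. ∎

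### 5.2 Probability of near-ties

We use a standard consequence of Euler's formula. The regions of linearity of the maximum of $N$ affine functions on $\mathbb R^2$ form a convex subdivision with $O(N)$ edges and vertices.

**Lemma 5.2.** For every $a>0$,
$$\Pr[A_1\ge a]=O\Big(\frac N{\sigma a}\Big),\qquad\Pr[A_2\ge a]=O\Big(\frac{dN}{\sigma^2a^2}\Big).$$

*Proof.* **First bound.** Let $\varphi=1/(\sigma a)$. We may assume $\varphi\le1$. Take an independent copy $g'$ of $g$, and set
$$\theta(t)=\bar\theta+\sigma(g\cos t+g'\sin t).$$
Almost surely, the $N$ affine functions $u\mapsto\langle x,\bar\theta+\sigma(u_1g+u_2g')\rangle$ are distinct. The unit circle meets each edge of their subdivision at most twice. So there are $O(N)$ times $t\in[0,2\pi)$ at which the best vertex is tied. The law of $\theta(\cdot)$ is invariant under shifts of $t$. Hence a tie occurs in $[0,\varphi]$ with probability $O(N\varphi)$.

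Let $G$ be the maximum of $|\langle x-y,g\rangle|/\|x-y\|$ over distinct $x,y\in P$. Then $\mathbf EG^2\le N^2$, so $\Pr[G>1/\varphi]\le N\varphi$. Suppose that $A_1\ge a$ and $G\le1/\varphi$. Since $\langle v,\theta\rangle=-1/A_1\ge-\sigma\varphi$,
$$\langle v,\theta(\varphi)\rangle\ge-\sigma\varphi-\frac{\sigma\varphi^2}2G+\sigma\sin\varphi\,\langle v,g'\rangle .$$
This is positive when $\langle v,g'\rangle\ge2$, which has constant probability given $g$. In that case $x^*$ is not optimal at time $\varphi$, so a tie has occurred. The first bound follows.

**Second bound.** Let $\Gamma$ be an independent $d\times2$ standard Gaussian matrix. Consider the subdivision defined by the functions $u\mapsto\langle x,\theta+\Gamma u\rangle$. With $\hat z_x=\Gamma^\top z_x$, the region of $x^*$ is
$$Q=\{u\in\mathbb R^2:\langle\hat z_x,u\rangle\le1\text{ for all }x\ne x^*\}.$$

Suppose that $A_2\ge a$. Let $z=A_1v$, and let $z'=bv+A_2v'$ attain $A_2$, where $v'\perp v$ is a unit vector. Since $|b|\le A_1$ and $A_2\le A_1$, every $q\in\operatorname{span}(v,v')$ satisfies
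$$\max\{|\langle z,q\rangle|,|\langle z',q\rangle|\}\ge A_2\|q\|/3 .$$
Given $\theta$, the projection of $\Gamma$ onto this span is a standard $2\times2$ Gaussian matrix. With probability at least $1/2$, its least singular value exceeds an absolute constant $c>0$. In that case, with $\kappa=ca/3$,
$$\max_x|\langle\hat z_x,u\rangle|\ge\kappa\|u\|\qquad\text{for all }u\in\mathbb R^2.\tag{6}$$

Let $\hat z$ be a longest $\hat z_x$, and put $u^0=\hat z/\|\hat z\|^2$. Then $\|u^0\|\le1/\kappa$, and $|\langle\hat z_x,u^0\rangle|\le1$ for all $x$. So $u^0$ lies on the face of $Q$ where $\langle\hat z,u\rangle=1$. By (6), there are a unit vector $u^1\perp\hat z$ and a vertex $x$ with $\langle\hat z_x,u^1\rangle\ge\kappa$. Thus $u^0+tu^1\notin Q$ for $t>2/\kappa$, and this face has an endpoint within distance $3/\kappa$ of the origin. We conclude that
$$\Pr[A_2\ge a]\le2\Pr[\text{the subdivision has a vertex within }3/\kappa\text{ of }0].$$

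To bound the right side, write $\theta=\theta^\perp+\Gamma u_\theta$, with $\theta^\perp$ orthogonal to the range of $\Gamma$. Given $\Gamma$ and $\theta^\perp$, the subdivision is a fixed one translated by $-u_\theta$. The density of $u_\theta$ is at most $\sqrt{\det\Gamma^\top\Gamma}/(2\pi\sigma^2)$. There are $O(N)$ vertices, and $\mathbf E\sqrt{\det\Gamma^\top\Gamma}\le d$. A union bound gives $O(dN/(\sigma\kappa)^2)$. ∎

### 5.3 Total regret

**Theorem 5.3.** For every $D$, $\bar\theta$, $\sigma$ and adversary as in Section 2, Algorithm 1 satisfies
$$\mathbf E\,\mathcal R=\widetilde O\left(\frac{NT^{1/4}}{r\sigma}+\frac{d^2N}{r^2\sigma^2}+N^2\right)+O(\mathbf E\,C).$$

*Proof.* Let $\bar{\mathcal R}$ be the sum over $t$ of the conditional mean of $\Delta_\theta(x_t)$ given $\theta$ and the past. Then $\mathbf E\bar{\mathcal R}=\mathbf E\mathcal R$ and $\bar{\mathcal R}\le2T\|\theta\|$.

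By Gaussian concentration and Lemma 4.1, the event that $\|\theta\|>H$ or $\mathcal E$ fails has probability at most $2T^{-2}$. By Cauchy–Schwarz it contributes $O(1)$. Outside this event, put
$$\Phi=16c_1H\zeta\left(\min\Big\{\sqrt T,\frac{A_1^2}{r^2}\Big\}+\frac{dA_2^2}{r^2}+N^2\right).$$
If $M=1$, then $\bar{\mathcal R}\le2Hn_1\le\Phi$. Otherwise $n_m\le2T$ for all $m\le M$.

**One epoch.** We claim that
$$\varepsilon_m\le2\Phi/n_m+2\beta_{m-1}.\tag{7}$$
Let $\varepsilon^*=\Phi/n_m$, which is at least $1/T$. If $\varepsilon^*>2H$, then (7) is immediate. If not, observe that $A_1^2/r^2>\sqrt T$ implies $1/\varepsilon^*\le2T/\Phi\le\sqrt T$. So in either case of the minimum, Lemma 5.1 gives $8\zeta\Psi(\Delta_\theta+\varepsilon^*)\le\Phi$. Lemma 4.3 now gives (7).

**All epochs.** Substituting (7) into (4) yields
$$n_m\beta_m\le24C_m+\tfrac12n_{m-1}\beta_{m-1}+\Phi .$$
Since $n_0\beta_0\le\Phi$, it follows that $\sum_{m=0}^{M-1}n_m\beta_m\le48C+2M\Phi$. By (3), Lemma 4.2 and (7),
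$$\bar{\mathcal R}\le\sum_{m=1}^Mn_m(2\varepsilon_m+\beta_{m-1})\le480C+24M\Phi .$$

**Averaging over $\theta$.** Because also $\bar{\mathcal R}\le2HT$, we may truncate the $A_2$ term at $T$. Lemma 5.2 gives
$$\mathbf E\min\Big\{\sqrt T,\frac{A_1^2}{r^2}\Big\}=\int_0^{\sqrt T}\Pr[A_1\ge r\sqrt u]\,du=O\Big(\frac{NT^{1/4}}{r\sigma}\Big)$$
and
$$\mathbf E\min\Big\{T,\frac{dA_2^2}{r^2}\Big\}\le1+\int_1^T\Pr\big[A_2\ge r\sqrt{u/d}\,\big]\,du=\widetilde O\Big(\frac{d^2N}{r^2\sigma^2}\Big).$$
Finally, $MH\zeta$ is polylogarithmic in $NT$. ∎

## 6 Lower bounds

In this section the noise is standard Gaussian. Except in Theorem 6.2(b), there is no corruption and the player may know $\bar\theta$ and $\sigma$. Both constructions use an averaged form of the two-point method.

**Lemma 6.1.** Let $f$ be the density of $\theta$, and let $K\ge1$. Suppose that $\theta\mapsto\theta'$ is an injective, volume-preserving map on a set $\mathcal G$, with $f(\theta')\ge f(\theta)/K$. Suppose also that for all $\theta\in\mathcal G$ and $x\in D$,
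$$\Delta_\theta(x)+\Delta_{\theta'}(x)\ge\frac1{K\sqrt T},\qquad\langle x,\theta'-\theta\rangle^2\le K\Big(\frac{\Delta_\theta(x)}{\sqrt T}+\frac1T\Big).\tag{8}$$
Then every algorithm has $\mathbf E\mathcal R\ge c_K\Pr[\mathcal G]\sqrt T$, where $c_K>0$ depends only on $K$.

*Proof.* Let $R(\theta)$ be the expected regret given $\theta$, and let $\mathbb P_\theta$ be the law of the transcript. If $R(\theta)\le\sqrt T$, then
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})=\tfrac12\mathbf E_\theta\sum_t\langle x_t,\theta'-\theta\rangle^2\le K .$$
The Bretagnolle–Huber (1979) inequality states that $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge\frac12e^{-\mathrm{KL}}$. With the first part of (8), it gives
$$R(\theta)+R(\theta')\ge\frac{e^{-K}}{2K}\sqrt T .$$
This also holds trivially if $R(\theta)>\sqrt T$. Integrate against $f$ over $\mathcal G$. By the assumptions on the map, the left side integrates to at most $(1+K)\mathbf E\mathcal R$. ∎

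### 6.1 Few vertices

**Theorem 6.2.** Let $N\ge4d$, $r\le1/(3\sqrt d)$ and $T\ge(r\sigma)^{-4}$. There is a polytope $r\mathbb B\subseteq D\subseteq\mathbb B$ with at most $N$ vertices such that, for every algorithm:

(a) With $\bar\theta=e_d$, the expected regret is $\Omega\big(\min\{NT^{1/4}/(r\sigma),\sqrt T\}\big)$.

(b) For every integer $C\le T$, some $\bar\theta\in\{\pm e_d\}$ and some adversary with total corruption at most $C$ force expected regret at least $C/3$.

*Proof.* Let $\ell=T^{-1/4}$ and $k=\min\{N-2d-1,\lfloor3r\sigma/\ell\rfloor\}$, so that $k\ge3$. Let $D$ be the convex hull of the points $\pm2re_1$, the points $\pm e_j/2$ for $j\ge2$, and the arc points
$$x(\phi)=r\sin\phi\;e_1+\cos\phi\;e_d,\qquad\phi\in\{0,\ell,\dots,k\ell\}.$$
The first $2d$ points span a cross-polytope of inradius $\big(\frac1{4r^2}+4(d-1)\big)^{-1/2}\ge r$.

(a) Write $(r\theta_1,\theta_d)=\varrho(\sin\psi,\cos\psi)$, so that $\langle x(\phi),\theta\rangle=\varrho\cos(\phi-\psi)$. Define $\mathcal G$ by
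$$|\varrho-1|\le\sigma,\qquad0\le\psi\le(k-2)\ell,\qquad\|(\theta_2,\dots,\theta_{d-1})\|\le2\sigma\sqrt d .$$
Obtain $\theta'$ by increasing $\psi$ by $2\ell$. This is a linear map of determinant 1.

Since $k\ell\le3r\sigma$, both $\mathcal G$ and its image satisfy $|\theta_1|\le4\sigma$ and $|\theta_d-1|\le2\sigma$. There the density of $(\theta_1,\theta_d)$ is $\Theta(\sigma^{-2})$, so the density ratio is bounded. In these two coordinates $\mathcal G$ has area $2\sigma(k-2)\ell/r$, and the third condition has probability at least $3/4$. Hence $\Pr[\mathcal G]=\Omega(k\ell/(r\sigma))$.

By convexity it suffices to check (8) at the generating points. Under both $\theta$ and $\theta'$, the best reward is at least $\varrho\cos(\ell/2)$. A cross-polytope point has gap at least $1/3$ and $|\langle x,\theta'-\theta\rangle|=O(\ell)$, so it satisfies (8).

For an arc point, put $u=\phi-\psi-\ell$. Then
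$$\Delta_\theta(x)+\Delta_{\theta'}(x)\ge2\varrho\big(\cos(\ell/2)-\cos\ell\cos u\big)\ge\ell^2/2 .$$
Moreover, $\Delta_\theta(x)\ge\varrho(\cos(\ell/2)-\cos(u+\ell))$, which gives $u^2=O(\Delta_\theta(x)+\ell^2)$. Therefore
$$\langle x,\theta'-\theta\rangle^2=(2\varrho\sin u\sin\ell)^2=O\big(\ell^2\Delta_\theta(x)+\ell^4\big).$$
Lemma 6.1 gives regret $\Omega(kT^{1/4}/(r\sigma))$, which is the claimed bound.

(b) Choose $\bar\theta=\pm e_d$ with a uniformly random sign, and let $c_t(x)=-\langle x,\bar\theta\rangle$ for $t\le C$. During these steps $x_t$ is independent of the sign, so $\mathbf E\langle x_t,\theta\rangle\le\sigma\sqrt d\le1/100$. By Jensen's inequality, the expected best reward is at least $1/2$. ∎

Theorems 5.3 and 6.2 together answer our question.

**Corollary 6.3.** Let $N\ge4d$, $r\le1/(3\sqrt d)$, $T\ge\big((N+d^2)/(r\sigma)\big)^4$ and $C\le T$. The minimax expected regret over polytopes with at most $N$ vertices, centers $\bar\theta$, and adversaries with budget $C$ is
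$$\widetilde\Theta\Big(\frac{NT^{1/4}}{r\sigma}\Big)+\Theta(C).$$

### 6.2 Few facets

Optimizing over a Klee–Minty cube amounts to iterating a tent map, and the tent map keeps its fine oscillations under small noise. In the coordinates we need, the cube is exponentially thin. We thicken it with one extra variable whose use is penalized.

**Theorem 6.4.** For every sufficiently large $T$, there is an instance with $O(\log T)$ facets, dimension $O(\log T)$ and $r,\sigma=\Theta((\log T)^{-5/2})$ on which every algorithm has $\mathbf E\mathcal R=\Omega(\sqrt T)$.

*Proof.* **The instance.** For an integer $k$, put $d=k+1$, $\nu=1/(200k^2)$ and $L_k=10d/\nu$. Take the largest $k$ with $4^kL_k\le\sqrt T$, and let $L=4^{-k}\sqrt T$. Then $k=\Theta(\log T)$ and $L_k\le L=O(L_k)$. With $z_{k+1}=0$, define
$$S=\big\{(z,s)\in[-1,1]^k\times[0,1]:\ |z_j|\le4^{-j}+2z_{j+1}+s\ \text{ for }j\le k\big\}.$$
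The mean reward is $L^{-1}\big(\langle a,z\rangle-\mu(s-\tfrac12)\big)$, with independent coefficients
$$a_1\sim\mathcal N(0,1),\qquad a_j\sim\mathcal N(-1,\nu^2)\ \ (j\ge2),\qquad\mu\sim\mathcal N(2k+3,1).$$

To put this in the form of Section 2, set
$$x=\frac{(z_1,\nu z_2,\dots,\nu z_k,\frac12-s)}{\sqrt d},\qquad\theta=\frac{\sqrt d}L\Big(a_1,\frac{a_2}\nu,\dots,\frac{a_k}\nu,\mu\Big).$$
Then $\|x\|\le1$, $\|\bar\theta\|\le1$, and $\sigma=\sqrt d/L\le1/(100\sqrt d)$. The set $S$ contains the box $|z_j|\le\frac18$, $|s-\frac12|\le\frac18$, so we may take $r=\nu/(8\sqrt d)$. There are at most $4k+2$ facets.

**The gap function.** Let $\lambda_1=a_1$ and $\lambda_{j+1}=2|\lambda_j|+a_{j+1}$. Comparing coefficients shows that
$$\langle a,z\rangle-\mu s=\sum_j4^{-j}|\lambda_j|-\sum_j\Big[|\lambda_j|(4^{-j}+2z_{j+1}+s)-\lambda_jz_j\Big]-\Big(\mu-\sum_j|\lambda_j|\Big)s .$$
Suppose that $\mu\ge1+\sum_j|\lambda_j|$. Then all subtracted terms are nonnegative on $S$. They vanish at the point with $s=0$ and $z^*_j=\operatorname{sgn}(\lambda_j)(4^{-j}+2z^*_{j+1})$. This point lies in $S$, because downward induction gives $|z_j^*|\le2\cdot4^{-j}$. It is therefore optimal, and
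$$L\Delta_\theta(x)\ge s+|\lambda_k|\big(4^{-k}+s-\operatorname{sgn}(\lambda_k)z_k\big).\tag{9}$$

**A good set.** With constant probability, $\sum_{j\ge2}|a_j+1|\le1/(100k)$ and $|\mu-2k-3|\le1$. Fix such values, and let $F(a_1)=\max_S(\langle a,z\rangle-\mu s)$. We impose four conditions on $a_1$:

1. $|\lambda_j|\le1$ for all $j$.
2. $\frac18\le|\lambda_k|\le\frac14$.
3. $|\lambda_j|>2^{j-k-1}$ for all $j<k$.
4. $F(a_1+b)\le F(a_1)+bz_1^*+100b^2$ for all $b\in\mathbb R$.

First suppose that $a_1$ is uniform on $[-1,1]$. The map $u\mapsto2|u|-1$ preserves this law, and a shift by $b$ moves it by at most $|b|/2$ in total variation. So every $\lambda_j$ is within $1/(200k)$ of uniform. Condition 1 thus fails with probability at most $1/200$, and condition 2 holds with probability at least $\frac18-\frac1{200}$.

By induction, every $\lambda_j$ has density at most $1/2$. So condition 3 fails for some $j\le k-5$ with probability at most $\sum_{j\le k-5}2^{j-k-1}\le1/32$. For $k-4\le j<k$, condition 3 follows from condition 2. Indeed, $u\mapsto2|u|-1$ is 2-Lipschitz and sends $0\mapsto-1\mapsto1\mapsto1$. Hence $|\lambda_j|\le2^{j-k-1}$ would put $\lambda_k$ within $\frac12+\frac8{100}$ of $\pm1$.

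The function $F$ is convex and 1-Lipschitz, so $F''$ is a measure of mass at most 2. By the Hardy–Littlewood weak-type inequality, all $a_1$ outside a set of length $6/100$ satisfy
$$F''([a_1-b,a_1+b])\le200b\qquad\text{for all }b>0.$$
Under condition 1, $z_1^*$ is a subgradient of $F$ at $a_1$, and integrating this bound gives condition 4.

All four conditions therefore hold with probability at least $\frac18-\frac1{100}-\frac1{32}-\frac3{100}>\frac1{20}$. The Gaussian density is bounded below on $[-1,1]$, so they also hold with constant probability under the true law.

**The pairing.** For $\delta=\pm2^{-k}$, set $a_1'=a_1+\delta$ and $\mu'=\mu-2\delta z_1^*$, and leave the other coefficients unchanged. By condition 3 and induction, each $\lambda_j$ moves by exactly $2^{j-k-1}$, and it keeps its sign if $j<k$. In particular $\lambda_k$ moves by $1/2$, in a direction that reverses with $\delta$.

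So for one sign of $\delta$, the number $\lambda_k'$ has the opposite sign to $\lambda_k$, and $|\lambda'_k|\ge1/4$. Fix the sign of $\delta$ that works on at least half of the good set in probability, and call that part $\mathcal G$.

Since $z_1^*$ does not depend on $\mu$, the map is a shear followed by a translation. It is therefore injective and volume-preserving. It moves two unit-variance coordinates by at most 1, from within 1 of their means, so the density ratio is bounded. Also $\mu'\ge2k+1\ge1+\sum_j|\lambda_j'|$, so (9) applies to both $\theta$ and $\theta'$. Adding the two inequalities gives
$$\Delta_\theta(x)+\Delta_{\theta'}(x)\ge\frac{4^{-k}}{4L}=\frac1{4\sqrt T}.$$

For the second part of (8), we compute
$$L\langle x,\theta'-\theta\rangle=\delta\,(z_1-z_1^*+2z_1^*s).$$
Condition 4 gives $b(z_1-z_1^*)\le L\Delta_\theta(x)+100b^2$ for all $b$. Hence $(z_1-z_1^*)^2\le400L\Delta_\theta(x)$. By (9), $(2z_1^*s)^2\le s\le L\Delta_\theta(x)$. It follows that
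$$\langle x,\theta'-\theta\rangle^2\le\frac{802\cdot4^{-k}\Delta_\theta(x)}L=\frac{802\,\Delta_\theta(x)}{\sqrt T}.$$
Lemma 6.1 now applies with an absolute constant $K$. ∎

## 7 Computational efficiency

The function $\alpha^2/\tau$ is jointly convex, so a cheapest plan is the solution of a second-order cone program with $O(N^3)$ variables. Step 4 is also a second-order cone program. Given the list of vertices, Algorithm 1 thus solves $O(\log^2T)$ convex programs of size polynomial in $N$ and $d$. The lower bounds hold regardless of running time.

## 8 Conclusion and open problems

Perturbing the hidden vector makes the best vertex unique, but it does not make the regret logarithmic uniformly over polytopes. With few vertices the rate is $T^{1/4}$, and unknown corruption adds only $O(C)$. With few facets the rate can remain $\sqrt T$.

Our upper and lower bounds differ by logarithmic factors, and we do not know whether the additive terms $d^2N/(r\sigma)^2$ and $N^2$ are necessary. We also do not know whether the dimension-free leading term is attainable with $\mathrm{poly}(d,\log T)$ calls to a linear optimization oracle.

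## Appendix A: A Bernstein inequality

**Lemma A.1.** Let $Z_1,\dots,Z_n$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbf E[|Z_t|^k\mid\mathcal F_{t-1}]\le k!\,Vb^{k-2}$ for all $k\ge2$. With probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_t\big(Z_t-\mathbf E[Z_t\mid\mathcal F_{t-1}]\big)\Big|=O\big(\sqrt{nV\Lambda}+b\Lambda\big).$$

*Proof.* For $|u|\le1/(2b)$, expanding the exponential gives
$$\mathbf E[e^{uZ_t}\mid\mathcal F_{t-1}]\le\exp\big(u\,\mathbf E[Z_t\mid\mathcal F_{t-1}]+2Vu^2\big).$$
Apply Markov's inequality to the resulting supermartingale, with $u=\pm\min\{1/(2b),\sqrt{\Lambda/(nV)}\}$. ∎
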